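# Order-Optimal Sample Retention for Set Membership Regression in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Set membership regression bounds an unknown function and its derivatives directly from samples, at the price of storing all of them. We determine how many must be kept. Suppose that the function on $[0,1]^D$ has $L$-Lipschitz derivatives of order $k\ge1$ and that the noise is at most $\bar\epsilon>0$, with both bounds known. For $0<\eta\le1$, we give a deterministic one-pass rule that keeps
$$O\big((1+L/\bar\epsilon)^{D/(k+1)}\,\eta^{-D/2}\big)$$
samples. Every function admissible for the kept samples fits all the samples to within $(1+\eta)\bar\epsilon$. The rule uses exact real arithmetic, and its whole working memory, counted in real numbers, obeys the same bound. The constant depends only on $k$ and $D$. The number, order and geometry of the samples are arbitrary.

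For small $\eta$ the bound is sharp, even for offline selection. As many bits, in order of magnitude, are needed by any randomised summary that must accept one more sample and then report a valid interval within a constant factor of the tightest one for the relaxed noise bound. Thus smoothness beyond a Lipschitz gradient does not improve the exponent of $\eta$.

## 1. Introduction

Set membership methods estimate a function through the set of all functions compatible with the samples and with prior bounds on regularity and noise [1, 2]. Sabug and Kerrigan [3] recently developed this approach for functions with a Lipschitz Hessian. Their method, DIONA, bounds the value, gradient and Hessian at a query point by local linear programs, so new samples take effect without training. They note that it must hold the entire data set, and they propose reducing this storage while staying responsive to new samples as further work.

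Discarding samples never invalidates a set membership bound, but it can loosen it. A sample that looks unimportant may also become decisive after later measurements. The question is how much must be remembered to preserve the whole admissible set.

For finitely many parameters, recursive ellipsoids and parallelotopes give outer approximations of fixed size, though not of arbitrary prescribed accuracy [4, 5]. Prescribed accuracy is provided by $\eta$-kernels [6], which build on the polytope approximations of Dudley and of Bronshtein and Ivanov [7, 8]. In $\mathbb R^m$ they have size $O(\eta^{-(m-1)/2})$. Chan [9] maintained kernels in one pass with memory independent of the stream length. Agarwal and Yu [10] attained the optimal size in the plane, and Zarrabi-Zadeh [11] came within a factor $\log(1/\eta)$ of it in every dimension.

Applied to local quadratic models, these results give the exponent $D(D+3)/4$. The metric entropy of the Lipschitz Hessian class [12] suggests $D/3$ instead. We show that the answer is $D/2$, and we know of no earlier sharp bound for this problem. Under known bounds on smoothness and noise, and for fixed $k$ and $D$, our contributions are the following:

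- We give a one-pass rule that preserves the admissible set up to a relative slack $\eta$ in the noise bound. It needs no poisedness assumption and loses no logarithmic factor (Theorem 2).
- For small $\eta$, we prove a matching lower bound on retained samples, and a lower bound of the same order on the bits of any responsive summary (Theorem 3).
- We show that, when the admissible functions are bounded, a summary that accepts no further samples can give intervals of comparable width with exponent $D/(k+1)$, up to a logarithm (Proposition 1). For $k\ge2$, responsiveness therefore has a polynomial price.

The main difficulty is degenerate geometry. A polynomial that is bounded on the samples may be arbitrarily steep between them. Suitable coordinates repair this, but they may change without end as samples arrive, and recompressing after each change accumulates error. We show that at any moment only a few of the past changes affect a thick part of the geometry (Lemma 4). Samples in the thin parts can be kept at higher accuracy and still cost less.

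### Notation

Constants $c,C,C_0,\dots$ are positive and depend only on $k$ and $D$. We write $\mathcal R=[0,1]^D$ and $[u]=\max_{|\alpha|=k}\operatorname{Lip}(\partial^\alpha u)$. For a data set $X$ of samples $(x,z)$, the residual of $u$ is
$$e_X(u)=\max_{(x,z)\in X}|u(x)-z|.$$
The convex hull of $B\cup(-B)$ is $\operatorname{aco}B$.

A set or map has *bounded complexity* if it is semialgebraic and is described by at most $C$ polynomials of degree at most $C$. By quantifier elimination, this property survives a bounded number of first-order operations.

## 2. Theoretical framework

### 2.1 Preliminaries

**Assumption 1 (Smoothness).** The unknown function $u^\star:\mathcal R\to\mathbb R$ satisfies $[u^\star]\le L$, with $k\ge1$ and $L>0$ known.

**Assumption 2 (Bounded noise).** The samples satisfy $|z_i-u^\star(x_i)|\le\bar\epsilon$, with $\bar\epsilon>0$ known.

The setting of [3] is $k=2$. Replacing $[\cdot]$ by an equivalent seminorm changes only constants. The *admissible set* is
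$$\mathcal A(X;L,\bar\epsilon)=\{u:\ [u]\le L,\ e_X(u)\le\bar\epsilon\}.$$
Let $w(x;X,L,\bar\epsilon)$ be the length of the interval of its values at $x$, and let $X_n$ consist of the first $n$ samples.

**Problem 1 (Sample retention).** Given $0<\eta\le1$, read the samples once and maintain $S_n\subset X_n$, using as little memory as possible, so that
$$\mathcal A(X_n;L,\bar\epsilon)\subset\mathcal A(S_n;L,\bar\epsilon)\subset\mathcal A(X_n;L,(1+\eta)\bar\epsilon).\tag{1}$$

These inclusions control values and derivatives jointly, at all query points. They persist when the same further constraints are imposed on all three sets. The answer to Problem 1 will be of order
$$M=(1+L/\bar\epsilon)^{D/(k+1)}\eta^{-D/2}.$$

### 2.2 Polynomial streams and frames

We will reduce Problem 1, cell by cell, to a problem about polynomials of degree at most $\max(k,2)$. Let $\phi(x)\in\mathbb R^m$ list their monomials, including $1$. We identify a polynomial $P$ with the linear functional that takes $\phi(x)$ to $P(x)$.

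A *normalised stream* is a sequence of samples $p_i=(x_i,\zeta_i)$ such that $|\zeta_i-P^\star(x_i)|\le1$ for some unknown polynomial $P^\star$. A *test* is a function
$$g(x,\zeta)=\sigma\big(\zeta-P(x)\big),\qquad \sigma=\pm1.$$

**Definition 1 (Frames).** Frame $j$ is a list of pairs $(v,\zeta_v)$ whose vectors $v\in\mathbb R^m$ are linearly independent. Each pair equals $\sum_{i\le j}c_i(\phi(x_i),\zeta_i)$ for some coefficients with $\sum|c_i|\le C_0$. The polytopes $K_j=\operatorname{aco}\{v\}$ must satisfy
$$\phi(x_j)\in K_j,\qquad K_{j-1}\subset K_j,\qquad K_0=\emptyset.$$

Put $\|P\|_j=\max_{K_j}|P|$. Choose $P_j$ with $P_j(v)=\zeta_v$ on frame $j$. Then $\|P_j-P^\star\|_j\le C_0$. We define three classes of tests:
$$\mathcal G_j^-:\ \|P-P^\star\|_j\le2C_0,\qquad 
\widehat{\mathcal G}_j:\ \|P-P_j\|_j\le3C_0,\qquad 
\mathcal G_j^+:\ \|P-P^\star\|_j\le4C_0.$$
They satisfy $\mathcal G_j^-\subset\widehat{\mathcal G}_j\subset\mathcal G_j^+$. The outer two classes decrease with $j$, and the middle one is known from frame $j$ alone.

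A set $S$ *$\vartheta$-dominates* a set $T$ for a class of tests if $\max_Tg\le\max_Sg+\vartheta$ for every $g$ in that class.

### 2.3 Charts and thin regions

We use the Yomdin–Gromov lemma [13, 14] in the following form; complete proofs are in [15, 16].

> A set $V\subset[-2,2]^{m'}$, $m'\le m$, of bounded complexity and dimension at most $e\le D$ is the union of the images of at most $C$ maps $(0,1)^e\to V$. These maps have bounded complexity and are $C^2$, with first and second derivatives bounded by $C$.

Pieces of lower dimension are given dummy variables. Apply the lemma to $\phi(\mathbb R^D)\cap2K_j$, in the coordinates given by the vectors of frame $j$. We fix one such family of maps for each frame, and call its members the *charts* of that frame.

**Definition 2 (Thin region).** A *region* is a set $Y=\Lambda'K_b\setminus\Lambda K_a$ with $\Lambda,\Lambda'>0$. It is *$r$-thin at time $j$* if $Y\subset2K_j$ and, for every chart $\psi$ of frame $j$, the set $\psi^{-1}(Y)$ contains no closed axis-parallel cube of side $r$.

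Every region in $2K_j$ is $1$-thin at time $j$. Subregions of thin regions are thin.

## 3. Theoretical properties

We first state four lemmas. All proofs are in the Appendix.

**Lemma 1 (Nested frames).** Frames can be maintained in one pass, storing at most $C$ real numbers.

The next lemma is a form of the construction in [7, 8].

**Lemma 2 (Probes).** Let $W\subset\mathbb R^D$ be convex, and let $H:W\to\mathbb R$ have a $\kappa$-Lipschitz gradient. Let $\mathcal C$ be a finite set such that each point $y+\nabla H(y)/(2\kappa)$, $y\in W$, is within distance $\delta$ of $\mathcal C$. From finitely many pairs $(y,v)\in W\times\mathbb R$, keep one maximiser of $v-\kappa|y-c|^2$ for each $c\in\mathcal C$. This lowers the maximum of $v+H(y)$ by at most $2\kappa\delta^2$.

A *basket* is a fixed list of score functions, together with the best sample received so far for each score. Its error does not grow with the number of insertions.

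**Lemma 3 (Baskets).** Let $Y$ be $r$-thin at time $j$, and let $r,\vartheta\in(0,1]$. There is a basket for samples with $\phi(x)\in Y$ that has at most
$$C\vartheta^{-D/2}\big(\sqrt r+\sqrt\vartheta\big)$$
scores, determined by $Y$, frame $j$, $r$ and $\vartheta$. Its content $\vartheta$-dominates, for $\mathcal G_j^+$, all samples that it has received.

**Lemma 4 (Few thick shells).** Let $1\le\Lambda'<\Lambda\le2$, $\gamma=\Lambda/\Lambda'-1$ and $0<r\le1/2$. Suppose that
$$1\le a_1\le b_1<a_2\le b_2<\dots<a_N\le b_N\le t,$$
and that none of the regions $\Lambda'K_{b_i}\setminus\Lambda K_{a_i}$ is $r$-thin at time $t$. Then
$$N\le C\gamma^{-m}\log(1/r).$$

Counting disjoint cubes would give only $N\le Cr^{-D}$. The logarithm lets the saving $\sqrt r$ in Lemma 3 pay for all the baskets at thickness $r$.

**Theorem 1 (Polynomial streams).** For $0<\eta\le1$, a deterministic one-pass rule storing at most $C\eta^{-D/2}$ real numbers maintains a subset $S_n$ of any normalised stream with the following property. Every test $g$ with $\max_{i\le n}|g(p_i)|\le1$ satisfies
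$$\max_{i\le n}g(p_i)\le\max_{S_n}g+\eta.$$

The exponent depends on the number of input variables and not on the number of polynomial coefficients.

**Theorem 2 (Sample retention).** Under Assumptions 1–2, a deterministic one-pass rule solves Problem 1 while storing at most $CM$ real numbers, samples included. More precisely, at every time $n$,
$$e_{X_n}(u)\le e_{S_n}(u)+\eta\bar\epsilon\qquad\text{for all }u\in\mathcal A(S_n;L,\bar\epsilon).\tag{2}$$

**Remark 1 (Uncertainty widths).** Suppose that the actual noise is at most $(1-\beta)\bar\epsilon$, where $0<\beta\le1$. If $u\in\mathcal A(S_n;L,\bar\epsilon)$, then (1) and convexity give
$$u^\star+\frac{\beta}{\beta+\eta}(u-u^\star)\in\mathcal A(X_n;L,\bar\epsilon).$$
Hence the admissible interval of every linear functional widens by a factor of at most $1+\eta/\beta$. For $k=2$, this covers the value, gradient and Hessian at every query point.

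For the lower bound we ask much less of the summary. Given $A\ge1$, call an interval an *$A$-tight answer* at $x$ if it contains $u(x)$ for all $u\in\mathcal A(X;L,\bar\epsilon)$ and has length at most
$$A\,w\big(x;X,AL,(1+\eta)\bar\epsilon\big).$$
The subset in Theorem 2 determines $1$-tight answers.

**Theorem 3 (Lower bounds).** Let $L,\bar\epsilon>0$, $A\ge1$ and $\eta\le c/A$.

1. There is a data set satisfying Assumptions 1–2 for which every subset satisfying (1) has at least $cM$ samples.
2. Suppose that a randomised method summarises a data set, receives one more sample, and then answers one value query. Suppose that its answer is $A$-tight with probability at least $2/3$ whenever the combined data satisfy Assumptions 1–2. Then its summary needs at least $cA^{-D/2}M$ bits in the worst case.

Both statements hold even for data whose admissible functions are all bounded by $C\bar\epsilon$.

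**Proposition 1 (Frozen data).** Under Assumptions 1–2, suppose that all functions in $\mathcal A(X;L,\bar\epsilon)$ are bounded by $B\ge\bar\epsilon$. Then $C$-tight answers at all points of $\mathcal R$ can be recovered from
$$C\big(1+L/(\eta\bar\epsilon)\big)^{D/(k+1)}\log\frac{2B}{\eta\bar\epsilon}$$
bits.

For a Lipschitz Hessian, the ability to accept a single further sample thus raises the exponent of $1/\eta$ from at most $D/3$ to at least $D/2$.

## 4. Implementation notes

### 4.1 Parameters and arithmetic

Only upper bounds on smoothness and noise are needed. By (2), the same subset serves all smaller bounds with additive slack $\eta\bar\epsilon$. For noiseless data, $\bar\epsilon$ can be any desired tolerance.

The rule stores samples, frames and counters bounded in terms of $k$, $D$ and $\eta$. Time indices appear only through their order. Charts and scores are recomputed from the stored frames. We assume exact real arithmetic and make no claim about running time.

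### 4.2 Poised cells

The rule simplifies if a cell starts with a well-poised set of samples, which we keep. Let $P_0$ be a polynomial fitted to them, and let $y$ be the coordinate of the cell rescaled to unit size. For admissible $u$, the gradient of $(P_0-u)/\bar\epsilon$ in $y$ is then bounded and Lipschitz, with a constant $\kappa$ that depends on the poisedness.

By Lemma 2, it suffices to keep the maximisers of
$$\pm\frac{z-P_0(x)}{\bar\epsilon}-\kappa|y-c|^2$$
for $c$ in a grid of spacing proportional to $\sqrt{\eta/\kappa}$. The next section removes the need for such a start.

## 5. The retention rule

We describe the rule for a normalised stream and $\eta\le1/2$. Its error will be $C\eta$, so rescaling $\eta$ gives Theorem 1. Set
$$\ell_*=\lceil\log_2(1/\eta)\rceil,\qquad \Lambda_\ell=1+\frac1\ell,\qquad n_\ell=C_1\ell^{2m+2},\qquad 
\vartheta_\ell=\frac{\eta}{\ell^2n_\ell},\qquad \vartheta=\frac{\eta}{\ell_*},$$
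where $C_1$ is sufficiently large.

**Partitions of time.** At time $t$ we hold partitions $\mathcal J_1,\dots,\mathcal J_{\ell_*}$ of $\{1,\dots,t\}$ into intervals, each refining the previous one. The *shell* of $[a,b]$ at level $\ell$ is
$$Y_\ell[a,b]=\Lambda_{\ell+1}K_b\setminus\Lambda_\ell K_a.$$
Two adjacent intervals of $\mathcal J_\ell$ may be merged if the shell of their union is $2^{-\ell}$-thin at time $t$. For $\ell>1$, they must also lie in one interval of $\mathcal J_{\ell-1}$. Singletons have empty shells. Each interval stores its two end frames and the frame that certifies its thinness.

We hold one further partition $\mathcal J_*$. Two adjacent intervals of it may be merged into $[a,b]$ if
$$K_b\subset2(K_a+\vartheta K_t).\tag{3}$$
This inclusion holds for singletons and persists as $t$ grows.

**Addresses.** The *birth time* of a sample is the least $j$ with $\phi(x)\in K_j$. Let $[a_\ell,b_\ell]\in\mathcal J_\ell$ contain it. This interval can be found from the stored frames, as the first one whose right end frame contains $\phi(x)$.

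The *level* of the sample is the least $\ell\le\ell_*$ with $\phi(x)\in\Lambda_\ell K_{a_\ell}$. Its *address* is $(\ell,a_{\ell-1},a_\ell)$, where $a_0=0$. A sample with no level is *residual*.

Each interval of $\mathcal J_\ell$ defines one address. We give this address a basket of tolerance $\vartheta_\ell$. For $\ell=1$ its region is $2K_{a_1}$, and for $\ell>1$ it is
$$\Lambda_\ell K_{a_\ell}\setminus\Lambda_{\ell-1}K_{a_{\ell-1}}\ \subset\ Y_{\ell-1}[a_{\ell-1},b_{\ell-1}].\tag{4}$$
In both cases the region is $2^{1-\ell}$-thin at the time of a stored frame. The scores are fixed when the address appears and remain unchanged while it exists.

**Residual samples.** Each left endpoint in $\mathcal J_*$ owns a *buffer*. A residual sample $p$ is offered to the buffer whose interval contains its birth time. It is rejected if the content of that buffer $(2+20C_0)\vartheta$-dominates $\{p\}$ for $\widehat{\mathcal G}_t$. Otherwise it is accepted as a block of rank zero.

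Two blocks of equal rank in a buffer are united and reduced to one block of the next rank. To reduce a block, group its samples by their intervals in $\mathcal J_{\ell_*}$. Each group lies in the shell of its interval. Apply Lemma 3 to each group with tolerance $\vartheta/R$, where $R=\lceil C_2\ell_*\rceil$ and $C_2$ is sufficiently large.

**Algorithm 1 (Processing sample $t$).**

1. Update the frame.
2. Append $\{t\}$ to every partition.
3. Perform merges until none is permitted, in the order $\mathcal J_1,\dots,\mathcal J_{\ell_*},\mathcal J_*$.
4. Dissolve each basket whose address has disappeared, and each buffer whose left endpoint has disappeared.
5. Send the released samples and the new sample to their current baskets or buffers.

The merging of time intervals is in the spirit of smooth histograms [17]. The blocks follow the logarithmic method [18]. Shortening a stream before applying that method is also an established device; see, for example, [19].

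## 6. Comparative study

The comparison is analytical. For a Lipschitz Hessian, the table gives the dependence on $\eta$ per cell of side about $(\bar\epsilon/L)^{1/3}$. The first row combines our reduction to polynomials with existing kernels.

| Summary | Accepts new samples | Size per cell |
|---|---|---|
| Kernel of the lifted samples [6, 11] | yes | $O(\eta^{-D(D+3)/4}\log(1/\eta))$ numbers |
| Theorem 2 | yes | $O(\eta^{-D/2})$ numbers |
| Lower bound, Theorem 3 | yes | $\Omega(\eta^{-D/2})$ samples, or bits |
| Proposition 1, with $B=O(\bar\epsilon)$ | no | $O(\eta^{-D/3}\log(1/\eta))$ bits |

At the ends of the range of dimensions tested in [3], the exponent falls from $4.5$ to $1.5$ for $D=3$, and from $22$ to $4$ for $D=8$. These are asymptotic comparisons. Our constants grow quickly with $D$ and have not been optimised.

## 7. Conclusions and outlook

For fixed $k$ and $D$, known prior bounds and small $\eta$, preserving the admissible set up to noise slack $\eta\bar\epsilon$ requires $\Theta(M)$ retained samples in the worst case. One pass attains this order for every sample geometry. Higher smoothness enlarges the cells, but it does not improve the exponent within a cell.

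The result is sharp in samples. In bits, a gap remains because the upper bound counts real numbers. A finite-precision version with fast updates is a natural next step, as is a rule that can merge summaries held by different agents.

## Appendix

### Proof of Lemma 1

We adapt the doubling pivots of [9] so that the polytopes are nested. The proof is by induction on $m$, for arbitrary streams of vectors. The coordinate $\zeta$ is carried through every linear operation. The case $m=0$ is trivial.

Keep a pivot $v$ with $v_1\ne0$, and write $\pi_v(p)=p-(p_1/v_1)v$. Run the rule for dimension $m-1$ in the hyperplane $\{p_1=0\}$, and call its polytope $K'$, initially $\{0\}$. Until a nonzero first coordinate appears, pass the vectors directly to that rule. The first vector with $p_1\neq0$ becomes the pivot. Afterwards, treat a new vector $p$ as follows.

- If $|p_1|\le2|v_1|$, pass $\pi_v(p)$ to the smaller rule.
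- Otherwise, pass $4\pi_p(v)$ to the smaller rule and make $p$ the pivot.

Output $K=\operatorname{aco}(\{4v\}\cup2K')$, omitting $4v$ while there is no pivot.

In the first case,
$$p=\frac{p_1}{4v_1}(4v)+\frac12\big(2\pi_v(p)\big)\in K.$$
In the second case, the new polytope contains $p$, and it contains the old vertex because
$$4v=\frac{v_1}{p_1}(4p)+\frac12\big(8\pi_p(v)\big),\qquad |v_1/p_1|<\tfrac12.$$
Since $K'$ increases, so does $K$.

The output vectors are triangular, hence independent. Each passed vector combines at most two inputs, with coefficients of total absolute value at most $6$. Thus $C_0=12^m$ suffices. ∎

### Proof of Lemma 2

Fix a pair $(y_0,v_0)$. Let $c_0=y_0+\nabla H(y_0)/(2\kappa)$, and choose $c\in\mathcal C$ with $|c-c_0|\le\delta$. Let $(y,v)$ be the pair kept for $c$, and put $e=y-y_0$. Then
$$v-v_0\ge\kappa|e|^2-\nabla H(y_0)\cdot e+2\kappa\,e\cdot(c_0-c),$$
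while
$$H(y)-H(y_0)\ge\nabla H(y_0)\cdot e-\tfrac\kappa2|e|^2.$$
The sum of the right sides is at least $\frac\kappa2|e|^2-2\kappa\delta|e|\ge-2\kappa\delta^2$. ∎

### Proof of Lemma 3

Fix a chart $\psi$ of frame $j$. With $e_i$ the coordinate vectors, define
$$U_0=\psi^{-1}(Y),\qquad U_i=\{y:\ y+[-r/2,r/2]e_i\subset U_{i-1}\}.$$
Thinness gives $U_D=\emptyset$, so every $y\in U_0$ lies in some $U_{i-1}\setminus U_i$. The corresponding segment through $y$ meets the boundary of $U_{i-1}$. This boundary has bounded complexity and dimension at most $D-1$. Parametrise it by Yomdin–Gromov maps $\chi$ on $(0,1)^{D-1}$.

Every sample with $\phi(x)\in Y$ can therefore be written as
$$\phi(x)=\psi\big(\chi(\xi')+\sqrt r\,\xi_De_i\big),\qquad 
\xi=(\xi',\xi_D)\in W=(0,1)^{D-1}\times[-\sqrt r,\sqrt r],$$
for one of at most $C$ types $(\psi,i,\chi)$. Assign one type and one $\xi$ to each sample by a fixed rule.

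Let $g=\sigma(\zeta-P)\in\mathcal G_j^+$, so that $\|P-P_j\|_j\le5C_0$. The function $G=\sigma(P_j-P)\circ\psi$ has $C^2$ norm at most $C$ on the open cube. By Whitney's extension theorem, it extends to $\mathbb R^D$ with a gradient that is bounded by $C$ and $C$-Lipschitz. Put
$$H(\xi)=G\big(\chi(\xi')+\sqrt r\,\xi_De_i\big).$$
For some $\kappa\le C$ independent of $g$, the gradient of $H$ is $\kappa$-Lipschitz, with $|\nabla H|\le\kappa$ and $|\partial_DH|\le\kappa\sqrt r$.

On samples of this type, $g=v+H(\xi)$, where $v=\sigma(\zeta-P_j(x))$. The points $\xi+\nabla H(\xi)/(2\kappa)$ lie in
$$[-1,2]^{D-1}\times[-2\sqrt r,2\sqrt r].$$
This box has a $\sqrt{\vartheta/(2\kappa)}$-net of size at most $C\vartheta^{-(D-1)/2}(1+\sqrt{r/\vartheta})$.

For each type, sign and net point $c$, use the score $v-\kappa|\xi-c|^2$, with value $-\infty$ on other types. Lemma 2 completes the proof. ∎

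### Proof of Lemma 4

We use two facts.

*Fact A.* Let $B$ be a symmetric convex body in a space of dimension $\rho$. If a point $p$ of that space lies outside $(1+\gamma)B$, where $0<\gamma\le1$, then
$$\operatorname{vol}\operatorname{conv}(B\cup\{p\})\ge\big(1+(\gamma/4)^\rho\big)\operatorname{vol}B.$$
Indeed, the hull contains $(1-\gamma/4)p+(\gamma/4)B$. This set is disjoint from $B$, since $(1-\gamma/4)(1+\gamma)-\gamma/4>1$.

*Fact B.* Let $F:(0,1)^e\to\mathbb R$ have bounded complexity, where $e\le mD$, and let $0<\theta\le1/2$. Outside a set of measure $\theta$, the nonzero values of $|F|$ lie in at most $C\log(1/\theta)$ dyadic intervals $[2^i,2^{i+1})$.

To prove this, note that the graph of $F$ has empty interior. It therefore satisfies a nontrivial polynomial equation
$$\sum_iq_i(y)F(y)^i=0$$
of bounded degree. The multivariate Remez inequality [20] states that a nonzero polynomial $q$ of degree at most $d$ on the unit cube satisfies
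$$\operatorname{vol}\{|q|\le\lambda\|q\|_\infty\}\le C_{d,e}\lambda^{1/d}.$$
Hence, outside a set of measure $\theta$, every nonzero $q_i$ satisfies
$$c\theta^C\|q_i\|_\infty\le|q_i(y)|\le\|q_i\|_\infty.$$
At such a point with $F(y)\ne0$, the two largest terms of the equation, say those with indices $i\ne i'$, have comparable absolute values. Thus $\log|F(y)|$ is within $C\log(1/\theta)$ of
$$\frac{\log\|q_{i'}\|_\infty-\log\|q_i\|_\infty}{i-i'}.$$
There are at most $C$ such numbers, which proves Fact B.

*Choice of witnesses.* After dividing $N$ by a constant, we may assume that one chart $\psi$ of frame $t$ witnesses the thickness of all the regions. The regions are disjoint, so their witnessing cubes are disjoint and $N\le r^{-D}$.

Choose $y_i$ independently and uniformly in the $i$th cube, and put $v_i=\psi(y_i)$. For each choice of $\rho\le m$ coordinates, the corresponding minor of $(\psi(y^1),\dots,\psi(y^\rho))$ is a function of bounded complexity on $(0,1)^{\rho D}$. Apply Fact B to these functions with $\theta=cr^{2mD}$.

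A given tuple of distinct indices falls in a given exceptional set with probability at most $\theta r^{-mD}$. There are at most $CN^m\le Cr^{-mD}$ such events. For small $c$, some choice of the $y_i$ avoids them all. For this choice, the absolute values of all nonzero minors of $(v_1,\dots,v_N)$ lie in at most $C\log(1/r)$ dyadic intervals.

*Growth of minors.* Let $B_i=\operatorname{aco}\{v_1,\dots,v_i\}$. We have $B_i\subset\Lambda'K_{b_i}$ and $v_{i+1}\notin\Lambda K_{b_i}$. Therefore $v_{i+1}\notin(1+\gamma)B_i$.

The span of $B_i$ is constant on some run of at least $N/m$ consecutive indices. Let $\rho$ be its dimension, and project it injectively onto $\rho$ coordinates. The volume of the projected $B_i$ is comparable to the largest absolute minor $\Delta_i$ of $(v_1,\dots,v_i)$ in these coordinates. Indeed, by Cramer's rule, the body lies between the cross-polytope and the symmetric parallelepiped spanned by a maximising tuple.

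By Fact A, this volume grows at each step of the run by a factor of at least $1+(\gamma/4)^m$. Each dyadic interval therefore contains $\Delta_i$ for at most $C\gamma^{-m}$ indices of the run. It follows that $N\le C\gamma^{-m}\log(1/r)$. ∎

### Proof of Theorem 1

We analyse Algorithm 1.

*Step 1: the partitions are short.* After the merges, pair up adjacent intervals of $\mathcal J_\ell$ inside each interval of $\mathcal J_{\ell-1}$, where $\mathcal J_0$ is the trivial partition. At most one interval per parent is left over. No pair can be merged, so the shell of its union is not $2^{-\ell}$-thin at time $t$. Lemma 4, with $\gamma=1/(\ell(\ell+2))$, gives
$$|\mathcal J_\ell|\le|\mathcal J_{\ell-1}|+C\ell^{2m+1}.$$
Hence $|\mathcal J_\ell|\le n_\ell$ if $C_1$ is large.

Pair up the intervals of $\mathcal J_*$ in the same way. For each pair, (3) fails. By Fact A, the volume of $K_j+\vartheta K_t$ in the span of $K_t$ grows across that pair by a factor of at least $1+4^{-m}$. All these bodies lie between $\vartheta K_t$ and $2K_t$. Therefore
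$$|\mathcal J_*|\le C\log(2/\vartheta)\le C\ell_*.$$

*Step 2: samples move in one direction.* Intervals only merge, so the endpoints $a_\ell$ of a sample can only decrease. Since the frames are nested, its level can only increase, and a residual sample stays residual. A residual sample always lies in
$$K_{b_{\ell_*}}\setminus\Lambda_{\ell_*}K_{a_{\ell_*}}\subset Y_{\ell_*}[a_{\ell_*},b_{\ell_*}],$$
as the reduction of blocks requires.

When the basket at $(\ell,a',a)$ is dissolved, each of its samples has three possible destinations. It goes to a higher level, or becomes residual, or goes to a different address $(\ell,\tilde a',\tilde a)$ with $\tilde a'\le a'$ and $\tilde a\le a$. A past time never becomes a new left endpoint. Consequently, any chain of such transfers visits at most $2n_\ell$ baskets of level $\ell$, even if it follows a different sample out of each basket.

Likewise, a dissolved buffer sends its samples to a buffer with an earlier left endpoint. A chain therefore visits at most $C\ell_*$ buffers.

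*Step 3: each buffer accepts few samples.* Consider the buffer with left endpoint $a$. By (3), a sample offered at time $t$ has a decomposition
$$\phi(x)=q+e,\qquad q\in2K_a,\quad e\in2\vartheta K_t.$$
Partition $2K_a$ into at most $(C/\vartheta)^m$ sets of diameter at most $\vartheta$ in the norm with unit ball $K_a$. Partition $[-1,1]$ into at most $C/\vartheta$ intervals of length at most $\vartheta$. Label the sample by the parts that contain $q$ and $\zeta-P^\star(x)$. These labels are used only in the analysis. There are at most $(C/\vartheta)^{m+1}\le2^R$ of them, if $C_2$ is large.

Suppose that $p$ is offered at time $t$ and has the same label as an earlier sample $p'$. Then $\phi(x)-\phi(x')\in5\vartheta K_t$, so
$$|g(p)-g(p')|\le(1+20C_0)\vartheta\qquad(g\in\mathcal G_t^+).\tag{5}$$

We claim that the accepted samples have distinct labels. As long as they do, the ranks are at most $R$. The content of the buffer then $\vartheta$-dominates all accepted samples for $\mathcal G_t^+$, since each reduction loses at most $\vartheta/R$. By (5) and $\widehat{\mathcal G}_t\subset\mathcal G_t^+$, a sample that repeats an accepted label is rejected. This proves the claim by induction.

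Every rejected sample was $(2+20C_0)\vartheta$-dominated by accepted samples when it was offered. Thus, at each time $t$, the content of a buffer $C\vartheta$-dominates everything ever offered to it, for $\mathcal G_t^-$.

*Step 4: total error.* Let $g$ be as in the theorem. Then $|P-P^\star|\le2$ at the first $n$ samples, so $g\in\mathcal G_n^-\subset\mathcal G_t^-$ for all $t\le n$.

Start from any sample and consider the basket or buffer that receives it. When that container is dissolved, or at time $n$, pass to a sample in its content that maximises $g$. Continue in this way until a sample of $S_n$, the union of all current contents, is reached. By Lemma 3 and Steps 2–3, the total loss is at most
$$\sum_{\ell\le\ell_*}2n_\ell\vartheta_\ell+C\ell_*\vartheta\le C\eta.$$

*Step 5: total memory.* For $\ell\le\ell_*$ we have $\vartheta_\ell\le\eta\le2^{1-\ell}$. By (4) and Lemma 3, the baskets hold at most
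$$C\sum_{\ell\le\ell_*}n_\ell\vartheta_\ell^{-D/2}2^{-\ell/2}
\le C\eta^{-D/2}\sum_{\ell\ge1}\ell^C2^{-\ell/2}
\le C\eta^{-D/2}$$
samples.

The shells of $\mathcal J_{\ell_*}$ are $2^{-\ell_*}$-thin, and $2^{-\ell_*}\le\eta$. A reduced block therefore has at most $Cn_{\ell_*}(\vartheta/R)^{-D/2}\sqrt\eta$ samples. There are at most $C\ell_*$ buffers, each with at most $R+1$ blocks. Together they hold at most
$$C\ell_*^C\sqrt\eta\;\eta^{-D/2}\le C\eta^{-D/2}$$
samples.

The stored frames take at most $C\ell_*^C\le C\eta^{-D/2}$ numbers. Temporary storage during an update costs only a constant factor more. Replacing $\eta$ by $\eta/C$ finishes the proof. ∎

### Proof of Theorem 2

Divide $\mathcal R$ into cells of side
$$h=1/\big\lceil(L/\bar\epsilon)^{1/(k+1)}\big\rceil,\tag{6}$$
so that $Lh^{k+1}\le\bar\epsilon$. Assign each sample to one cell that contains it.

On a cell, any $u$ with $[u]\le L$ equals $T+f$, where $T$ is a Taylor polynomial of degree $k$ and
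$$|f|\le C\bar\epsilon,\qquad |\nabla f|\le C\bar\epsilon/h,\qquad \operatorname{Lip}(\nabla f)\le C\bar\epsilon/h^2.$$
Given a point $x_0$ of the cell and a sign $\sigma$, define
$$Q(x)=T(x)+f(x_0)+\nabla f(x_0)\cdot(x-x_0)+\sigma C\bar\epsilon\,|x-x_0|^2/h^2.$$
This polynomial has degree at most $\max(k,2)$. On the cell it satisfies
$$Q(x_0)=u(x_0),\qquad 0\le\sigma(Q-u)\le C_3\bar\epsilon.\tag{7}$$

Applying (7) to $u^\star$ shows that $\zeta=z/((3+C_3)\bar\epsilon)$ gives a normalised stream in each cell. Run Theorem 1 in every occupied cell, with tolerance $\eta/(3+C_3)$. The total memory is at most $Ch^{-D}\eta^{-D/2}\le CM$.

Suppose first that $[u]\le L$ and $e_{X_n}(u)\le3\bar\epsilon$. For any sample $(x_0,z_0)$ and sign $\sigma$, the test $\sigma(z-Q)/((3+C_3)\bar\epsilon)$ is bounded by $1$ on the samples of its cell. Theorem 1 supplies a kept sample $(x,z)$ of that cell with
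$$\sigma(z_0-u(x_0))=\sigma(z_0-Q(x_0))\le\sigma(z-Q(x))+\eta\bar\epsilon\le\sigma(z-u(x))+\eta\bar\epsilon.$$
This proves the inequality in (2) for such $u$.

Now suppose that $u\in\mathcal A(S_n;L,\bar\epsilon)$ and $e_{X_n}(u)>3\bar\epsilon$. Some convex combination of $u$ and $u^\star$ has residual exactly $3\bar\epsilon$ on $X_n$, and it is still admissible for $S_n$. The previous paragraph bounds its residual by $2\bar\epsilon$, a contradiction. Thus (2) holds, and (1) follows. ∎

### Proof of Theorem 3

The construction uses caps of a paraboloid, as in the lower bound of [7]. Take the cells (6), each with a rescaled coordinate $y\in[-1/2,1/2]^D$. For $0<\delta\le1/4$, let the *sites* of a cell be the points of $\delta\mathbb Z^D\cap[-1/4,1/4]^D$. There are $N\ge c(h\delta)^{-D}$ sites in all.

Let $\omega$ be a fixed smooth cutoff, supported inside the cell and equal to $1$ on $[-1/4,1/4]^D$. If $h=1$, take $\omega\equiv1$ instead. For a site $y_0$ and $0\le\theta\le\delta^2$, define
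$$u_{y_0,\theta}=\alpha\bar\epsilon\,\omega(y)\big(|y|^2-|y-y_0|^2+\theta\big)$$
on the cell of $y_0$, and zero elsewhere.

If $h=1$, this function is affine. Otherwise $\bar\epsilon h^{-k-1}\le2^{k+1}L$. We can therefore fix $\alpha=\alpha(k,D)\in(0,1)$ so small that
$$[u_{y_0,\theta}]\le L,\qquad |u_{y_0,\theta}|\le\bar\epsilon,\qquad \alpha|y|^2\le1.$$

The *upper sample* at a site $y$ has value $\alpha\bar\epsilon|y|^2-\bar\epsilon$, and it forces $u\le\alpha\bar\epsilon|y|^2$ there. The function $u_{y_0,\theta}$ is compatible with the upper sample at every site other than $y_0$. At $y_0$ it exceeds the bound by $\alpha\bar\epsilon\theta$.

In every data set below, also include samples of value $0$ on a fixed tensor grid of $(k+1)^D$ points in each cell. All the functions $u_{y_0,\theta}$ are compatible with these samples. By Taylor's theorem and polynomial interpolation, they bound every admissible function by $C\bar\epsilon$.

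*Part 1.* Take all the upper samples, which are compatible with $u^\star=0$, and set $\delta^2=2\eta/\alpha$. If the upper sample at $y_0$ is discarded, then $u_{y_0,\delta^2}$ is admissible for the remaining samples. Its residual on the full data is $(1+2\eta)\bar\epsilon$, which violates (1). Thus all $N\ge cM$ upper samples must be kept.

*Part 2.* Set $\delta^2=3A\eta/\alpha$. Let the method summarise the data with upper samples at an arbitrary subset $T$ of the sites. Then give it one sample at a site $y_0$, with value $\alpha\bar\epsilon|y_0|^2+\bar\epsilon$, and query that site. The combined data are compatible with $u_{y_0,0}$.

- If $y_0\in T$, the two samples at $y_0$ restrict its value to an interval of length $2\eta\bar\epsilon$ under the relaxed noise bound. An $A$-tight answer has length at most $2A\eta\bar\epsilon$.
- If $y_0\notin T$, all the functions $u_{y_0,\theta}$ are admissible. An $A$-tight answer has length at least $\alpha\bar\epsilon\delta^2=3A\eta\bar\epsilon$.

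The summary therefore reveals any chosen membership bit of $T$ with probability at least $2/3$. This is the one-way index problem on $N$ bits, which requires $\Omega(N)$ bits even with shared randomness [21]. Since $N\ge cA^{-D/2}M$, the result follows. ∎

### Proof of Proposition 1

Put $\epsilon=\eta\bar\epsilon$. Divide $\mathcal R$ into at most $C(1+L/\epsilon)^{D/(k+1)}$ cells, on each of which the Taylor remainder of order $k$ about the centre is at most $\epsilon$.

Fix a cell, and let $\Gamma$ be the closure of the set of these Taylor polynomials over all admissible functions. It is compact and convex. By John's ellipsoid theorem, there are polynomials $Q_0,\dots,Q_m$ such that
$$Q_0+\mathcal E\subset\Gamma\subset Q_0+m\mathcal E,\qquad 
\mathcal E=\Big\{\sum_{i\ge1}t_iQ_i:\ \sum t_i^2\le1\Big\}.$$
Put $\varrho(x)=\big(\sum_{i\ge1}Q_i(x)^2\big)^{1/2}$. Every admissible value at $x$ lies within $m\varrho(x)+\epsilon$ of $Q_0(x)$. Moreover,
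$$\max\{2\varrho(x),2\epsilon\}\le w(x;X,L,\bar\epsilon)+2\epsilon\le w(x;X,L,\bar\epsilon+\epsilon).$$
The last inequality holds because adding $\pm\epsilon$ to an admissible function leaves it admissible for the relaxed noise bound.

In the coordinates of the cell, the coefficients of the $Q_i$ are at most $CB$. Round them to multiples of $\epsilon$, and widen the reported interval by $C\epsilon$. This gives $C$-tight answers from $C\log(2B/\epsilon)$ bits per cell. ∎
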